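# The Epoch Complexity of Constrained Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An epoch of Constrained Machine Learning (CML) has been observed to cost little more than an epoch of ordinary training, even with thousands of constraints. We determine how many epochs are needed. Consider $M$ samples, a smooth non-convex objective, and any number of smooth non-convex constraints on averages over arbitrary groups of samples. We prove that the optimal number of sample queries for reaching an $\epsilon$-Fritz John point from a strictly feasible start is
$$\tilde\Theta\big(\sqrt M\,\epsilon^{-2}+M\epsilon^{-5/3}\big).$$
The upper bound is attained by a penalty-barrier method. The method returns an exactly feasible point, needs no constraint qualification, and has a query bound that does not depend on the number of constraints. The lower bound holds for all randomized algorithms, and for KKT points as well. Hence constraints are free, up to logarithms, when $M\le\epsilon^{-2/3}$. On large datasets they can raise the number of epochs from $O(1)$ to $\tilde\Theta(\epsilon^{-5/3})$.

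## 1 Introduction

Fairness requirements, safety limits and physical laws enter training as constraints that are computed from the same data as the loss. Such a constraint may concern the whole dataset, a demographic group, a class, or a single sample.

To fix the setting, let the dataset be $\xi_1,\dots,\xi_M$. Each sample has $D$ *statistics* $\ell(x,\xi_j)\in\mathbb R^D$, such as its loss, its predicted class probabilities, or its residuals in a differential equation. We collect them in $\ell(x)\in\mathbb R^{MD}$ and consider
$$
\min_{x\in\mathbb R^n} g_0(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ i=1,\dots,m,
\qquad g_i(x)=\langle a_i,\ell(x)\rangle-b_i,\quad\|a_i\|_1\le1. \tag{1}
$$
The coefficients $a_i,b_i$ are known. We write $f=g_0$ and denote the feasible set by $\mathcal S$. A *query* at $(x,j)$ returns the values and gradients at $x$ of the statistics of sample $j$. An *epoch* is $M$ queries. Up to scaling, (1) covers expectation constraints over a finite dataset, parity constraints between overlapping groups of any size, and sample-wise constraints.

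Bosák et al. [1] study the computational demand of CML. They find that the time per epoch of several methods stays within a factor $1.3$ of regularized Adam for up to $9900$ parity constraints. Their analysis of the Stochastic Penalty-Barrier Method gives neither feasibility nor complementarity, and it does not bound the number of epochs.

Full-batch methods solve the smooth problem (1) to accuracy $\epsilon$ with $O(M\epsilon^{-2})$ queries [2, 3], and we know of no better bound for (1) in general. Without constraints, $O(M+\sqrt M\epsilon^{-2})$ queries suffice [4]. This leaves the following question:

> *How many epochs do constraints cost, and does the answer depend on how many constraints there are?*

We answer it for smooth problems, up to logarithmic factors. The contributions are:

- *New method:* The Anchored Penalty-Barrier Method (APBM) linearizes the statistics once per stage and then trains with frozen multipliers.
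- *Analysis:* APBM returns a feasible point, with multipliers that certify approximate stationarity and complementarity. It uses $O\big(\sqrt M\epsilon^{-2}+M\epsilon^{-5/3}\log^{1/3}(2MD)\big)$ queries in expectation, for every $m$ (Theorem 2).
- *Why CML is harder than unconstrained learning:* Every randomized algorithm needs $\tilde\Omega(\sqrt M\epsilon^{-2}+M\epsilon^{-5/3})$ queries (Theorem 1). The hard instances are tame, and their approximate multipliers are bounded.
- *Trade-off between tolerances:* The two bounds also match when stationarity and complementarity are required to different accuracies (Corollary 1).

**Related work.** For unconstrained finite sums, recursive gradient estimators [4, 5, 6] give the rate $\sqrt M\epsilon^{-2}$. It is optimal under mean-square smoothness [4, 8]. Zhang and Xiao [9] obtain $O(M+M^{4/5}\epsilon^{-2})$ for a non-smooth convex function of a vector of averages. Their constants measure the whole per-sample Jacobian, so in (1) they depend on the number and size of the groups.

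For streaming data, known bounds include $\tilde O(\epsilon^{-5})$ and $\tilde O(\epsilon^{-6})$ for penalty methods [10, 12]. For equality constraints with uniformly full-rank Jacobians and Lipschitz Hessians, $O(\epsilon^{-3})$ is known [11]. These results assume constraint estimates of bounded variance, whereas under uniform sampling the variance can grow like the inverse of a group's share of the data.

Convex finite sums with constraints are treated in [13, 14]. A reduction of non-convex inequality-constrained problems to unconstrained algorithms is proposed in [16]. Theorem 1 shows that no reduction preserves the finite-sum rate on all problems of the form (1).

Our method combines several known ideas: penalty-barrier multipliers [17], entropy smoothing [18], the method of centers [19], and proximal SARAH steps [5, 6] with a geometric stopping time [7]. Carmon et al. [15] linearize all losses at a center to minimize a maximum of smooth convex functions. The final counting argument is that of high-order regularization [20]. The lower bound follows the principle of revealing one hidden direction at a time [21, 22, 23]. What is new, to our knowledge, is the model in Proposition 1 and the instance in Lemma 4. The first term of the lower bound is an unconstrained statement. We prove it for completeness, because our smoothness assumption is stronger than the mean-square one.

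## 2 Review of Optimality Conditions and Penalty-Barrier Smoothing

We fix a stationarity tolerance $\epsilon>0$ and a complementarity tolerance $\eta>0$.

**Assumption 1.** Every statistic has an $L$-Lipschitz gradient. The initial point satisfies $g_i(x^0)\le-\eta$ for all $i\ge1$, and $f(x^0)-\inf_{\mathcal S}f\le\Delta$.

Some condition on the start is needed, since [1] gives an instance on which subgradient methods never reach feasibility. Throughout we assume $\epsilon^2/L\le\eta\le\Delta$ and put
$$\kappa=L\eta/\epsilon^2\ \ge 1 .$$

**Definition 1 (Certificate).** A point $x$ and a probability vector $w=(w_0,\dots,w_m)$ form an *$(\epsilon,\eta)$-certificate* if
$$
\Big\|\sum_{i=0}^m w_i\nabla g_i(x)\Big\|\le\epsilon,\qquad \max_{i\ge1}g_i(x)\le\eta,\qquad\sum_{i=1}^m w_i|g_i(x)|\le\eta .
$$

These are the approximate Fritz John conditions. Normalizing the multipliers of an approximate KKT point gives a certificate. Conversely, if $w_0>0$, then $\lambda_i=w_i/w_0$ are KKT multipliers with tolerances $\epsilon/w_0$ and $\eta/w_0$.

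Suppose that $\mathcal S$ is compact and satisfies the Mangasarian–Fromovitz condition. Then $w_0$ is bounded away from zero over all feasible certificates with small enough tolerances. Otherwise a limit would give a vanishing convex combination of active constraint gradients.

**Sample weights.** We append to $\ell$ the negatives of all statistics, so that $\ell(x)\in\mathbb R^q$ with $q=2MD$. Every $a_i$ can then be taken to be a probability vector, by putting any missing mass equally on one statistic and its negative. Multipliers $w$ induce the *sample weights* $\bar w=\sum_iw_ia_i$. Let $H$ be the Shannon entropy, and let
$$\mathrm{JS}(u,u')=H\big(\tfrac{u+u'}2\big)-\tfrac12H(u)-\tfrac12H(u')$$
be the Jensen–Shannon divergence.

**The barrier.** Put $\Lambda=3+\log(2q)$ and fix the penalty parameter $p=\eta/\Lambda$. For a target value $t$, define
$$
h^t=(f-t,\ g_1+p,\ \dots,\ g_m+p),\qquad
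\Psi_t(x)=\max_w\big\{\langle w,h^t(x)\rangle+pH(\bar w)\big\}, \tag{2}
$$
where $w$ ranges over probability vectors. The barrier function is
$$P(x)=\min\{t:\Psi_t(x)\le0\},$$
with $P(x)=+\infty$ if there is no such $t$. The entropy in (2) is that of the sample weights, which is why $m$ will not appear in our bounds.

## 3 Anchored Penalty-Barrier Method (APBM)

APBM works in stages. A stage starts from a point $x$, the *anchor*, at which all samples have been queried.

**Stage notation.** Let $t=P(x)$, $h=h^t$ and $\Psi=\Psi_t$. Let $w^\circ$ attain the maximum in (2) at $x$, and put $u^\circ=\overline{w^\circ}$. For a displacement $d$, write
$$
\hat h(d)=h(x)+\nabla h(x)d,\qquad e(d)=\ell(x+d)-\ell(x)-\nabla\ell(x)d .
$$
Here $\nabla h$ and $\nabla\ell$ are Jacobians. The linearization $\hat h$ is known. The remainder satisfies $\|e(d)\|_\infty\le L\|d\|^2/2$.

**Challenge 1: The penalty is non-linear in the data.** A mini-batch gives a biased estimate of $\Psi$, an effect studied in [1] as a Jensen gap. We therefore pass only $\hat h$ through the non-linearity. The remainder enters linearly, with frozen weights:
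$$R(d)=\langle u^\circ,e(d)\rangle .$$
This is an ordinary $L$-smooth finite sum. The part left out is of order $\|e\|_\infty^2/p$, and a quartic term pays for it.

**Challenge 2: The multipliers move.** A stationary point of a model with frozen weights yields a certificate only if the new weights are close to $u^\circ$. We add to the model a bounded term that *rewards* moving away from $u^\circ$. If the weights then move far, the model overestimates $\Psi$, and the excess is progress. Precisely,
$$
\phi_d(w)=\langle w,\hat h(d)\rangle+pH(\bar w)+p\,\mathrm{JS}(\bar w,u^\circ),\qquad V(d)=\max_w\phi_d(w).
$$
Let $\hat w(d)$ be a maximizer and $\hat u(d)$ its sample weights. The model of the stage is
$$
Q(d)=\Theta(d)+R(d),\qquad\Theta(d)=V(d)+\frac{2L^2}{p}\|d\|^4 . \tag{3}
$$
The function $\Theta$ is convex and can be evaluated without queries.

> **Algorithm 1 (APBM).** Set $B=\lceil\sqrt M\rceil$ and $x=x^0$. Query all samples at $x$. Repeat the following stage.
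>
> 1. Compute $t=P(x)$ and $u^\circ$. Set $d_0=v_0=0$.
> 2. Draw an integer $\tau\ge1$ with $\mathbb P(\tau>s)=(1-1/B)^s$.
> 3. For $s=0,\dots,\tau-1$, draw indices $k_1,\dots,k_B$ independently from $u^\circ$ and set
> $$d_{s+1}=\arg\min_d\ \Theta(d)+\langle v_s,d\rangle+L\|d-d_s\|^2,$$
> $$v_{s+1}=v_s+\frac1B\sum_{l=1}^B\big(\nabla\ell_{k_l}(x+d_{s+1})-\nabla\ell_{k_l}(x+d_s)\big).$$
> 4. Put $d=d_\tau$ and query all samples at $x+d$.
> 5. If $x+d\in\mathcal S$ and $(x+d,\hat w(d))$ is an $(\epsilon,\eta)$-certificate, return it.
> 6. If $\Psi_t(x+d)<0$, replace $x$ by $x+d$.

### 3.1 Theoretical Analysis of APBM

The first proposition relates the model to the true problem.

**Proposition 1 (Model error).** The function $Q$ is differentiable and bounded below, and $Q(0)=0$. For every $d$, with $\hat w=\hat w(d)$ and $\delta=\|\hat u(d)-u^\circ\|_1$,
$$\Psi(x+d)\le Q(d)-\frac p{20}\delta^2-\frac{L^2}p\|d\|^4, \tag{4}$$
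$$\Big\|\sum_{i=0}^m\hat w_i\nabla g_i(x+d)\Big\|\le\|\nabla Q(d)\|+\frac{8L^2}p\|d\|^3+L\|d\|\,\delta, \tag{5}$$
$$\langle\hat w,h(x+d)\rangle\ge\Psi(x+d)-L\|d\|^2-p\log(2q). \tag{6}$$

The second is the guarantee of the inner loop. Both are proved in Appendix B.1.

**Proposition 2 (Inner loop).** Conditionally on the anchor,
$$\mathbb E\Big[Q(d_\tau)+\frac{B}{32L}\|\nabla Q(d_\tau)\|^2\Big]\le0 .$$

The exponent can be read off from (4). Moving a distance $r$ gains about $\epsilon r$ and costs about $L^2r^4/p$. One anchor therefore serves for a distance $r\approx(\epsilon p/L^2)^{1/3}$. For $p\approx\epsilon$, the gain per anchor is of order $\epsilon^{5/3}$.

### 3.2 Complexity Analysis

We first state what no method can do. Below, $C$ denotes a sufficiently large absolute constant.

**Theorem 1 (Lower bound).** Let $\Delta\ge C\eta\log(2\kappa)$ and $M\ge C\log(2L\Delta/\epsilon^2)$. Suppose that a randomized algorithm returns an $(\epsilon,\eta)$-certificate with probability at least $1/2$ on every instance of (1) with $M$ samples that satisfies Assumption 1 and has $D\le3L\Delta/\epsilon^2$. Then its worst-case number of queries is at least
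$$
\frac1C\,\frac{L\Delta}{\epsilon^2}\Big(\sqrt M+\frac{M}{\kappa^{1/3}\log(2\kappa)}\Big).
$$
This remains true for instances that are definable in $\mathbb R_{\exp}$ and on which every $(\epsilon,\eta)$-certificate has $w_0\ge1/3$.

*Proof sketch (full proof in Appendix B.3).* The variables form a chain of blocks in $\mathbb R^M$. Each block has a hidden sign vector, and each sample holds one of its signs. The signs of a block become visible only when the previous block is aligned with its own sign vector, so every block costs $\Omega(M)$ queries.

The difficulty is that the constraints of one block have amplitude far below $\eta$, so an algorithm may ignore any one of them. We let neglected amounts accumulate along segments of $k\approx\kappa^{2/3}$ blocks, and we aggregate the violations in the Euclidean norm. We then show that the objective and all nearly active constraints can be decreased together at every nearly feasible point, until the last block is aligned. ∎

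**Theorem 2 (Upper bound).** Under Assumption 1, all anchors of APBM are strictly feasible. Almost surely, APBM stops and returns an $(\epsilon,\eta)$-certificate at a point of $\mathcal S$. Its expected number of queries is at most
$$
C\,\frac{L\Delta}{\epsilon^2}\Big(\sqrt M+M\Big(\frac\Lambda\kappa\Big)^{1/3}+M\,\frac\Lambda\kappa\Big),\qquad\Lambda=3+\log(4MD).
$$

*Proof sketch (full proof in Appendix B.2).* By (4) and Proposition 2, the expected decrease of the barrier pays for $\|\nabla Q\|^2$, $\delta^2$ and $\|d\|^4$. If these quantities and $|\Psi(x+d)|$ are small, then (5) and (6) give a certificate. Each stage costs $O(M)$ queries in expectation. ∎

The last term is dominated by the second once $\kappa\ge\Lambda$. Markov's inequality turns Theorem 2 into a worst-case bound with success probability $1/2$, so the two theorems match.

**Corollary 1 (Epoch complexity).** In the setting of Theorem 1, the optimal number of queries is
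$$
\tilde\Theta\Big(\frac{\sqrt M\,L\Delta}{\epsilon^2}+\frac{M\,L^{2/3}\Delta}{\epsilon^{4/3}\eta^{1/3}}\Big),
$$
where $\tilde\Theta$ hides factors logarithmic in $M$ and $L\Delta/\epsilon^2$.

## 4 Consequences

Table 1 gives the number of epochs for $\eta=\epsilon$.

**Table 1:** Worst-case number of epochs for $L=\Delta=1$ and $\eta=\epsilon$, up to logarithms.

| Dataset size | No constraints | Problem (1), full batch | Problem (1), optimal |
|---|---|---|---|
| $M\le\epsilon^{-2/3}$ | $\epsilon^{-2}/\sqrt M$ | $\epsilon^{-2}$ | $\epsilon^{-2}/\sqrt M$ |
| $\epsilon^{-2/3}\le M\le\epsilon^{-4}$ | $\epsilon^{-2}/\sqrt M$ | $\epsilon^{-2}$ | $\epsilon^{-5/3}$ |
| $M\ge\epsilon^{-4}$ | $1$ | $\epsilon^{-2}$ | $\epsilon^{-5/3}$ |

**The role of complementarity.** At $\eta=\epsilon^2/L$, Theorem 1 gives $\Omega(ML\Delta/\epsilon^2)$, so mini-batching does not help in the worst case. For $\eta\ge M^{3/2}\epsilon^2/L$, the whole $\sqrt M$ speed-up of variance reduction is recovered, up to logarithms.

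**Loss parity.** The pairwise constraints of [1] bound differences of group losses by a level $\varepsilon_{\rm par}$. After division by two they have the form (1) with $D=1$. A classifier whose output layer is zero has the same cross-entropy on all samples, so it is an admissible start whenever $\eta\le\varepsilon_{\rm par}/2$. For $L$-smooth losses, Theorem 2 then gives the same query bound for $90$ constraints, for $9900$, and for exponentially many intersectional groups.

**Conclusion.** For smooth CML over a finite dataset, the worst-case number of epochs is $\tilde\Theta(\epsilon^{-2}/\sqrt M+\epsilon^{-5/3})$. Constraints have a price, but for given statistics it is bounded independently of their number.

**Limitations.** The results need Lipschitz gradients and so do not cover ReLU networks. They count queries only. APBM stores the gradients at the anchor and solves a convex subproblem in each step, at an arithmetic cost that does depend on $m$, and we have not tested it numerically. The instance behind the exponent $5/3$ has sample-wise constraints, polynomially many statistics per sample, and gradients whose norm grows with $M$. We do not claim that $5/3$ is optimal when $D=1$, when all groups are large, or when the gradients are uniformly bounded.

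---

# Supplementary material

## A Preliminaries

We write $[z]_+=\max\{z,0\}$ and $[z]_-=[-z]_+$. For probability vectors in $\mathbb R^q$ we use the standard bounds $0\le H\le\log q$ and $0\le\mathrm{JS}\le\log2$. We also use the strong concavity of the entropy, which follows from Pinsker's inequality:
$$
H((1-s)u+su')\ge(1-s)H(u)+sH(u')+\tfrac12s(1-s)\|u-u'\|_1^2,\qquad s\in[0,1]. \tag{7}
$$
Taking $s=1/2$ gives $\mathrm{JS}(u,u')\ge\|u-u'\|_1^2/8$.

**Lemma 1 (Properties of the barrier).**

1. If $P(x)<\infty$, then $\Psi_{P(x)}(x)=0$, $g_i(x)\le-p$ for $i\ge1$, and $P(x)\ge f(x)\ge\inf_{\mathcal S}f$.
2. If $\Psi_t(y)<0$, then $P(y)\le t+\Psi_t(y)$.
3. $P(x^0)\le f(x^0)+\eta$.

*Proof.* We have
$$\max_ih_i^t\le\Psi_t\le\max_ih^t_i+p\log q,$$
and $\Psi_t$ is $1$-Lipschitz in $t$. The first inequality and continuity in $t$ give (1). The Lipschitz property gives (2). For (3), take $t=f(x^0)+\eta$. Every entry of $h^t(x^0)$ is then at most $p-\eta\le-p\log q$, so $\Psi_t(x^0)\le0$. ∎

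## B Theoretical results

### B.1 The Model and the Inner Loop

*Proof of Proposition 1.*

*Step 1 (Regularity).* We have
$$
\phi_d(w)=\langle w,\hat h(d)\rangle+\tfrac p2H(\bar w)+pH\big(\tfrac{\bar w+u^\circ}2\big)-\tfrac p2H(u^\circ).
$$
Thus $\phi_d(w)-\frac p2H(\bar w)$ is concave in $w$. Apply (7) on the segment from $\hat w$ to any $w$ and let $s\to0$. This gives
$$
\phi_d(w)\le V(d)-\tfrac p4\|\bar w-\hat u\|_1^2 . \tag{8}
$$
In particular, all maximizers have the same sample weights $\hat u$. The function $\phi_d(w)$ is affine in $d$ with slope $\nabla\ell(x)^\top\bar w$. By Danskin's theorem, $V$ is convex and differentiable, with $\nabla V(d)=\nabla\ell(x)^\top\hat u$. Since $V$ is bounded below by an affine function and $R(d)\ge-L\|d\|^2/2$, the quartic term makes $Q$ bounded below.

Let $F(w)=\langle w,h(x)\rangle+pH(\bar w)$. By Lemma 1(1), $F\le0$ and $F(w^\circ)=0$. Moreover,
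$$\phi_0(w)=\tfrac12F(w)+F\big(\tfrac{w+w^\circ}2\big)-\tfrac12F(w^\circ).$$
Hence $\phi_0\le0$, with equality at $w^\circ$. So $Q(0)=V(0)=0$.

*Step 2 (Proof of (4)).* Let $w^*$ attain the maximum in $\Psi(x+d)$ and let $u^*$ be its sample weights. Put $\alpha=\|u^*-\hat u\|_1$ and $\beta=\|u^*-u^\circ\|_1$. For all $w$,
$$\langle w,h(x+d)\rangle=\langle w,\hat h(d)\rangle+\langle\bar w,e(d)\rangle .$$
Together with (8), this gives
$$
\begin{aligned}
\Psi(x+d)&=\phi_d(w^*)-p\,\mathrm{JS}(u^*,u^\circ)+\langle u^*,e(d)\rangle\\
&\le V(d)-\tfrac p4\alpha^2-\tfrac p8\beta^2+R(d)+\tfrac12\beta L\|d\|^2 .
\end{aligned}
$$
Now use
$$
\tfrac12\beta L\|d\|^2\le\tfrac p{16}\beta^2+\tfrac{L^2}p\|d\|^4,\qquad
\tfrac{\alpha^2}4+\tfrac{\beta^2}{16}\ge\tfrac{(\alpha+\beta)^2}{20}\ge\tfrac{\delta^2}{20}.
$$

*Step 3 (Proof of (5)).* Let $E=\nabla\ell(x+d)-\nabla\ell(x)$. Its rows have norm at most $L\|d\|$, and $\nabla R(d)=E^\top u^\circ$. The claim follows from
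$$
\sum_i\hat w_i\nabla g_i(x+d)=\nabla\ell(x+d)^\top\hat u=\nabla Q(d)-\tfrac{8L^2}p\|d\|^2d+E^\top(\hat u-u^\circ).
$$

*Step 4 (Proof of (6)).* The identity in Step 2 gives $\Psi(x+d)\le V(d)+L\|d\|^2/2$. Also
$$V(d)=\phi_d(\hat w)\le\langle\hat w,h(x+d)\rangle+L\|d\|^2/2+p\log(2q).$$
Combining the two proves the claim. ∎

*Proof of Proposition 2.* Run the recursion for all $s\ge0$, independently of $\tau$. Put $z_s=d_{s+1}-d_s$ and $\zeta_s=v_s-\nabla R(d_s)$. Then $\zeta_0=0$, and $(\zeta_s)$ is a martingale with
$$
\mathbb E\|\zeta_s\|^2\le\frac{L^2}B\sum_{r<s}\mathbb E\|z_r\|^2 . \tag{9}
$$
The optimality condition of the step is $\nabla\Theta(d_{s+1})+v_s+2Lz_s=0$. Since $\Theta$ is convex and $R$ is $L$-smooth,
$$
Q(d_{s+1})-Q(d_s)\le-\langle\zeta_s,z_s\rangle-\tfrac32L\|z_s\|^2\le-L\|z_s\|^2+\frac{\|\zeta_s\|^2}{2L}, \tag{10}
$$
$$
\|\nabla Q(d_{s+1})\|\le3L\|z_s\|+\|\zeta_s\| . \tag{11}
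$$
Let $\theta=1-1/B$ and $Z_N=\sum_{s<N}\theta^s\,\mathbb E\|z_s\|^2$. By (9), $\sum_{s<N}\theta^s\,\mathbb E\|\zeta_s\|^2\le L^2Z_N$. Since $\mathbb P(\tau>s)=\theta^s$, summing (10) gives
$$\mathbb E\,Q(d_{\min(\tau,N)})\le-LZ_N/2 .$$
As $Q$ is bounded below, $Z_\infty$ is finite, and Fatou's lemma gives $\mathbb E\,Q(d_\tau)\le-LZ_\infty/2$. Finally, $\mathbb P(\tau=s+1)=\theta^s/B$. So (11) and Minkowski's inequality give $\mathbb E\|\nabla Q(d_\tau)\|^2\le16L^2Z_\infty/B$. ∎

### B.2 Complexity Analysis

*Proof of Theorem 2.* By Lemma 1, $P$ is finite at every anchor, so all anchors are strictly feasible. For a stage with final displacement $d$, define
$$
X=\Psi(x+d),\qquad Y=\frac B{32L}\|\nabla Q(d)\|^2+\frac p{20}\delta^2+\frac{L^2}p\|d\|^4 .
$$
Put
$$
\gamma=\frac1{128}\min\Big\{\frac{B\epsilon^2}L,\ \frac{p^{1/3}\epsilon^{4/3}}{L^{2/3}},\ p\Big\}.
$$

*Step 1 (The stage returns if $|X|+Y\le\gamma$).* In this case
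$$\|\nabla Q(d)\|\le\epsilon/2,\qquad\|d\|\le(\gamma p/L^2)^{1/4},\qquad\delta\le(20\gamma/p)^{1/2}.$$
By (5), the stationarity residual is at most
$$
\frac\epsilon2+(8+\sqrt{20})\,L^{1/2}\gamma^{3/4}p^{-1/4}\le\frac\epsilon2+\frac{8+\sqrt{20}}{128^{3/4}}\,\epsilon\le\epsilon .
$$
Every entry of $h(x+d)$ is at most $X\le p$, so $x+d\in\mathcal S$. Also $X\ge-p$ and $L\|d\|^2\le p$. By (6),
$$
\sum_{i\ge1}\hat w_i|g_i(x+d)|=-\langle\hat w,h(x+d)\rangle+\hat w_0h_0(x+d)+(1-\hat w_0)p\le3p+p\log(2q)=\eta .
$$

*Step 2 (Number of stages).* Condition on the history before a stage. By (4) and Proposition 2, $\mathbb E[X+Y]\le0$. By Lemma 1, $[X]_-$ is bounded. Since $|X|=X+2[X]_-$, Step 1 gives
$$
2\,\mathbb E[X]_-\ \ge\ \mathbb E\big[|X|+Y\big]\ \ge\ \gamma\,\mathbb P(\text{the stage does not return}).
$$
By Lemma 1, the sum of $[X]_-$ over all executed stages is at most $\Delta+\eta\le2\Delta$ on every run. The expected number of stages is therefore at most $1+4\Delta/\gamma$.

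*Step 3 (Queries).* Conditionally on the history, a stage makes at most $M+2B\,\mathbb E\tau=M+2B^2\le9M$ queries in expectation. The expected total is $O(M\Delta/\gamma)$, because $\gamma\le\Delta$. Substituting $p=\eta/\Lambda$ gives the stated bound. ∎

### B.3 Counter Example: No method needs fewer epochs

Both instances below have blocks of variables $y_1,\dots,y_T\in\mathbb R^M$. They depend on independent uniform vectors $\sigma_1,\dots,\sigma_T\in\{\pm M^{-1/2}\}^M$. The coefficients $a_i,b_i$ and the start $x^0=0$ do not depend on these vectors.

We call block $t$ *aligned* at $x$ if $2\langle\sigma_t,y_t\rangle>\|y_t\|$. Both instances have the following property.

> **(H)** If no block with index at least $t$ is aligned at $x$, then the reply to the query $(x,j)$ is a function of $t,x,j,\sigma_1,\dots,\sigma_{t-1}$ and the single entry $\sigma_{t,j}$.

**Lemma 2 (Each block costs a fraction of an epoch).** Assume (H) and $M\ge16$. An algorithm that makes fewer than $T\lfloor M/16\rfloor$ queries outputs a point at which block $T$ is aligned with probability at most $T^2Me^{-M/32}$.

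*Proof.* Add dummy queries and count the output as the last query, so that there are exactly $T\lfloor M/16\rfloor$ queries. Split them into $T$ consecutive windows of equal length. Consider a simulated run in which every query of window $t$ is answered by the function in (H).

In this run, a query of window $t$ is determined by the random seed, by $\sigma_1,\dots,\sigma_{t-1}$, and by at most $M/16$ revealed entries of $\sigma_t$. All other entries are conditionally independent and uniform. For $t'\ge t$, the revealed entries contribute at most $\|y_{t'}\|/4$ to $\langle\sigma_{t'},y_{t'}\rangle$, by the Cauchy–Schwarz inequality. By Hoeffding's inequality, the others contribute more than $\|y_{t'}\|/4$ with probability at most $e^{-M/32}$.

Take a union bound over all queries and blocks. Outside an event of the stated probability, no query of window $t$ has an aligned block of index at least $t$. By (H), the simulated and true runs then coincide. ∎

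We use the step function $\Gamma(z)=3z^2-2z^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Its derivative is Lipschitz, lies in $[0,3/2]$, and vanishes outside $(0,1)$.

#### B.3.1 The constrained instance

For a block $y$ with sign vector $\sigma$, write $s=\langle\sigma,y\rangle$, $y^\perp=y-s\sigma$ and $\nu=\|y^\perp\|$. Define
$$
\chi=\big[2s-\|y\|\big]_+^2,\qquad\omega=\big[s-\sqrt{1+\nu^2}\big]_+,\qquad\varphi=\chi+\omega-\log(1+\omega).
$$
Let $\partial_s$ and $\partial_\perp$ denote the derivatives along the vectors $\sigma$ and $y^\perp$.

**Lemma 3 (One block).** The functions $\chi,\varphi$ are non-negative, and their gradients are Lipschitz with an absolute constant. Both vanish together with their gradients unless the block is aligned, and $\|\nabla\varphi\|\le6\sqrt\varphi+2$. With $A=1+\partial_s\chi$:

1. $A\ge1$ and $0\le\partial_s\varphi\le A-1/A$;
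2. $|\partial_\perp\chi|\le2\nu^2$ and $|\partial_\perp\varphi|\le3\nu^2$;
3. $s+\chi-1-\nu-\log(1+\sqrt\varphi)\le\varphi\le[s+\chi]_+$.

*Proof.* Let $\pi=2s-\|y\|$, so that $[\pi]_+\le\|y\|$. For $y\ne0$,
$$\|\nabla\pi\|\le3,\qquad\|\nabla^2\pi\|\le1/\|y\|,\qquad\partial_s\pi\ge1,\qquad\partial_\perp\pi=-\nu^2/\|y\|.$$
Hence $\nabla\chi=2[\pi]_+\nabla\pi$, extended by zero at the origin, is $20$-Lipschitz.

The function $s-\sqrt{1+\nu^2}$ has gradient of norm at most $\sqrt2$ and Hessian of norm at most $1$. Its derivative along $y^\perp$ has modulus at most $\nu^2$. The function $z\mapsto[z]_+-\log(1+[z]_+)$ has a $1$-Lipschitz derivative with values in $[0,1)$. These facts give the smoothness claim, the gradient bound, and item 2.

If $\omega>0$, then $s>0$ and $\|y\|\le s+\nu$, so $\pi\ge\omega$. Thus $\omega\le[\pi]_+\le\sqrt\varphi$ always holds. In particular, $\chi$ and $\varphi$ vanish when the block is not aligned. Their gradients vanish there too, since both functions are non-negative.

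Item 1 follows from $A\ge1+2[\pi]_+\ge1+\omega$ and $\partial_s\varphi=A-1/(1+\omega)$. For item 3, the lower bound follows from $\omega\ge s-1-\nu$ and $\omega\le\sqrt\varphi$. For the upper bound, either $\varphi=0$, or $s>0$ and $\omega\le s$. ∎

Fix integers $k\ge2$ and $K\ge1$. Put $T=Kk$ and $S=20k\log k$. The variable is $x=(c,y_1,\dots,y_T)$, where $c$ is a scalar. The blocks are divided into $K$ consecutive *segments* of length $k$. The *input* of block $t$ is
$$
I_t=\begin{cases}S\,\Gamma(c/S-l+1)\,\Gamma(2\varphi_{t-1}/S)&\text{if $t$ is the first block of segment $l$},\\ \varphi_{t-1}&\text{otherwise,}\end{cases}
$$
with $\varphi_0=S$. Its *residual* is
$$r_t=y_t+(\chi_t-I_t)\,\sigma_t\in\mathbb R^M .$$

Take the first $T$ columns of a Sylvester–Hadamard matrix of order between $T$ and $2T$. Let $\mathcal H$ be the list of their rows. The average of $\alpha\alpha^\top$ over $\alpha\in\mathcal H$ is the identity. The statistics of sample $j$ are
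$$
\ell_{j,\alpha}(x)=\sqrt M\sum_{t=1}^T\alpha_t\,r_{t,j}\quad(\alpha\in\mathcal H),\qquad\text{and}\qquad f(x)=-\frac1{\sqrt k}\int_0^c\big(1-\Gamma(z-KS)\big)\,dz .
$$
The objective is $f$. The constraints are $\pm\ell_{j,\alpha}(x)-\sqrt k/2\le0$ for all $j$ and $\alpha$. Thus $D\le2T+1$.

**Lemma 4 (The constrained instance).** Let $\epsilon_0=1/(100\sqrt k)$ and $\eta_0=\sqrt k/4$.

1. The instance satisfies (H). It satisfies Assumption 1 with $\eta=\eta_0$, $\Delta=21K\sqrt k\log k$, and $L=C_0$, an absolute constant.
2. Every $(\epsilon_0,\eta_0)$-certificate $(x,w)$ has block $T$ aligned and $w_0\ge1/3$.

*Proof.*

*Step 1 (Item 1).* Each $\ell_{j,\alpha}$ is a linear function plus $\sum_t\pm(\chi_t-I_t)$. Where $\varphi\le S/2$, Lemma 3 gives $\|\nabla\varphi\|^2=O(S)$. So every $I_t$ has a Hessian of norm $O(1)$ almost everywhere. Each block occurs in at most two of the functions $\chi_t,I_t$. For any $c$, at most one factor $\Gamma(c/S-l+1)$ has its argument in $(0,1)$. Hence the Hessian of the sum is also $O(1)$, and so is that of $f$.

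At $x=0$ all residuals vanish, so every constraint has the value $-\sqrt k/2$. Also $f(0)-\inf f\le(KS+1)/\sqrt k\le 21K\sqrt k\log k$.

Suppose that no block of index at least $t$ is aligned. By Lemma 3, to first order at $x$, we have $r_{t,j}=y_{t,j}-I_t\sigma_{t,j}$ and $r_{t',j}=y_{t',j}$ for $t'>t$. The input $I_t$ and the earlier residuals involve only $\sigma_1,\dots,\sigma_{t-1}$. This proves (H).

*Step 2 (Nearly feasible points have small residuals).* Fix a certificate $(x,w)$. Then $|\ell_{j,\alpha}(x)|\le\sqrt k$ for all $j,\alpha$. Averaging the squares over $j$ and $\alpha$ gives
$$
\sum_{t=1}^T\|r_t\|^2\le k . \tag{12}
$$
Write $\rho_t=\langle\sigma_t,r_t\rangle=s_t+\chi_t-I_t$. Then $r_t=\rho_t\sigma_t+y_t^\perp$ and $\|r_t\|^2=\rho_t^2+\nu_t^2$. Let $R_l^2$ be the sum of $\|r_t\|^2$ over segment $l$, so that $\sum_lR_l^2\le k$.

*Step 3 (The input reaches the end of each segment).* We claim that
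$$
c\ge lS\ \Longrightarrow\ \varphi_{lk}\ge S/2\qquad(l=0,\dots,K). \tag{13}
$$
This holds for $l=0$. If it holds for $l-1$ and $c\ge lS$, then the first input of segment $l$ equals $S$. By Lemma 3(3), within this segment,
$$
I_t-|\rho_t|-\nu_t-1-\log(1+\sqrt{\varphi_t})\le\varphi_t\le I_t+|\rho_t| .
$$
By (12), the sums of $|\rho_t|$ and of $\nu_t$ over the segment are each at most $k$. The upper bound therefore gives $\varphi_t\le S+k\le21k^2$. The lower bound then gives
$$\varphi_{lk}\ge S-3k-k\log(6k)\ge S/2 .$$

Let $t$ be the first block of segment $l$. If $c\le(l-1)S$, then $\nabla I_t=0$. Otherwise, by (13), the factor $\Gamma(2\varphi_{t-1}/S)$ equals $1$ and has zero gradient. In both cases, the derivative of $I_t$ along any direction $\dot x$ is
$$
\dot I_t=\Gamma'(c/S-l+1)\,\dot c . \tag{14}
$$
This is non-zero for at most one $l$.

*Step 4 (A short direction that shrinks all residuals).* Let $\dot c\in\{0,1\}$. We construct $\dot x=(\dot c,\dot y_1,\dots,\dot y_T)$ such that
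$$
\dot r_t=-r_t/k\quad\text{for all }t,\qquad\|\dot x\|\le8 . \tag{15}
$$
Take $\dot y_t=\dot s_t\sigma_t-y_t^\perp/k$. This gives the component of $\dot r_t=-r_t/k$ orthogonal to $\sigma_t$. Put $\zeta_t=A_t\dot s_t$ and $\beta_t=\partial_s\varphi_t/A_t$. The component along $\sigma_t$ reads
$$
\zeta_t=e_t\ \text{ for the first block of a segment},\qquad\zeta_t=\beta_{t-1}\zeta_{t-1}+e_t\ \text{ otherwise},
$$
where
$$
e_t=\frac{\partial_\perp\chi_t-\rho_t}k+\begin{cases}\dot I_t\text{ from (14)}&\text{for the first block},\\-\partial_\perp\varphi_{t-1}/k&\text{otherwise.}\end{cases}
$$
This recursion defines all $\dot s_t$.

Let $E_l$ be the sum of $|e_t|$ over segment $l$. By Lemma 3(1), $0\le\beta_t\le1-A_t^{-2}$. Within the segment, the recursion therefore gives $\max_t|\zeta_t|\le E_l$ and $\sum_t(1-\beta_t)|\zeta_t|\le E_l$. Hence
$$
\sum_{t\in\text{segment }l}\dot s_t^2=\sum_t\frac{\zeta_t^2}{A_t^2}\le\sum_t(1-\beta_t)\zeta_t^2\le E_l^2 .
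$$
By Lemma 3(2) and $R_l\le\sqrt k$,
$$
E_l\le\Gamma'(c/S-l+1)+\frac{\sqrt k\,R_l+5R_l^2}k\le\Gamma'(c/S-l+1)+\frac{6R_l}{\sqrt k}.
$$
So $(\sum_lE_l^2)^{1/2}\le3/2+6$. Consequently $\|\dot x\|^2\le1+7.5^2+1/k\le64$, which proves (15).

*Step 5 (Item 2).* Each $\ell_{j,\alpha}$ is linear in the residuals. By (15), every constraint satisfies $\dot g_i=-(g_i+\sqrt k/2)/k$. Complementarity gives
$$
\sum_{i\ge1}w_i\dot g_i\le-\frac{1-w_0}{2\sqrt k}+\frac1{4\sqrt k}.
$$
On the other hand, stationarity gives
$$\sum_{i\ge0}w_i\dot g_i\ge-8\epsilon_0=-0.08/\sqrt k .$$

First take $\dot c=0$, so that $\dot f=0$. The two inequalities give $1-w_0\le0.66$, so $w_0\ge1/3$.

Next suppose that $c\le KS$, and take $\dot c=1$. Then $\dot f=-1/\sqrt k$, so $\sum_{i\ge0}w_i\dot g_i\le-1/(4\sqrt k)$, a contradiction. Hence $c>KS$. By (13), $\varphi_T>0$, so block $T$ is aligned. ∎

#### B.3.2 The unconstrained instance

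Put $N_t=\sqrt{1+\|y_t\|^2}$ and $z_t=\langle\sigma_t,y_t\rangle/N_t$. Let $\Gamma_t=\Gamma(10z_t-5)$ and $\Gamma_0=1$. Take $m=0$, $D=1$, and
$$
\ell_j=\sum_{t=1}^T\Big[\frac{\|y_t\|^2}{10}-\Gamma_{t-1}\Big(1+\frac{M\sigma_{t,j}\,y_{t,j}}{N_t}\Big)\Big],
\qquad
f=\frac1M\sum_{j=1}^M\ell_j=\sum_{t=1}^T\Big[\frac{\|y_t\|^2}{10}-\Gamma_{t-1}(1+z_t)\Big].
$$

**Lemma 5 (The unconstrained instance).** This instance satisfies (H) and $f(0)-\inf f\le2T$. Each $\ell_j$ has a $C_0\sqrt M$-Lipschitz gradient, after increasing $C_0$ if necessary. If block $T$ is not aligned, then $\|\nabla f\|\ge1/50$.

*Proof.* The map $y\mapsto y/\sqrt{1+\|y\|^2}$ and its first two derivatives are bounded by absolute constants. Each block occurs in at most two summands, and $M|\sigma_{t,j}|=\sqrt M$. This gives the smoothness bound. A block that is not aligned has $z_t\le1/2$, so $\Gamma_t$ vanishes there with its gradient. This gives (H). The bound on $f$ follows from $|z_t|\le1$.

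Suppose that block $T$ is not aligned, and let $t$ be the first index with $z_t\le3/5$. Then $\Gamma_{t-1}=1$. Dropping the index $t$, we have $\nabla_yf=y/5-A'\nabla z$ for some $A'\ge1$. The vector $v=\sigma-4y/(5N)$ has norm at most $2$, and
$$
\langle\nabla z,v\rangle=\frac1N\Big(1-z^2-\frac{4z}{5N^2}\Big)\ge\frac{4(1-[z]_-)}{25N}\ge0,\qquad
-\frac{\langle y,v\rangle}5=\frac N5\Big(\frac45-z\Big)-\frac4{25N}.
$$
Therefore
$$
-\langle\nabla_yf,v\rangle\ge\frac N5\Big(\frac45-z\Big)-\frac{4[z]_-}{25N}\ge\frac1{25}. \qquad ∎
$$

#### B.3.3 Proof of Theorem 1

Replace every statistic $\ell$ by $\mu\,\ell(\cdot/\lambda)$ and every threshold $b_i$ by $\mu b_i$. This multiplies values by $\mu$, gradients by $\mu/\lambda$, and smoothness constants by $\mu/\lambda^2$. We may assume $C_0\ge1$.

*Step 1 (The second term).* In Lemma 4, take $k=\lceil2\kappa^{2/3}\rceil$. Choose $\mu,\lambda$ with $\mu/\lambda=\epsilon/\epsilon_0$ and $C_0\mu/\lambda^2=L$. Then
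$$\mu=10^4C_0k\epsilon^2/L,\qquad\eta\le\mu\eta_0,\qquad 21\mu\sqrt k\log k=O(\eta\log(2\kappa)).$$
Put $K=\lfloor\Delta/(21\mu\sqrt k\log k)\rfloor$, which is at least $1$ by the hypothesis on $\Delta$. The scaled instance satisfies Assumption 1. Each of its $(\epsilon,\eta)$-certificates has block $T$ aligned and $w_0\ge1/3$. Moreover,
$$
T=Kk=\Omega\Big(\frac{\Delta\,\kappa^{2/3}}{\eta\log(2\kappa)}\Big)=\Omega\Big(\frac{L\Delta}{\epsilon^2\kappa^{1/3}\log(2\kappa)}\Big),\qquad T\le\frac{L\Delta}{\epsilon^2}.
$$
In particular, $D\le3L\Delta/\epsilon^2$. By the hypothesis on $M$, the probability in Lemma 2 is at most $1/4$. So an algorithm with fewer than $T\lfloor M/16\rfloor$ queries succeeds with probability at most $1/4$ for some choice of the sign vectors. This proves the second term of the bound. It also proves a lower bound of $\Omega(M)$.

*Step 2 (The first term).* In Lemma 5, take $\mu/\lambda=100\epsilon$ and $C_0\sqrt M\mu/\lambda^2=L$, so that $\mu=10^4C_0\sqrt M\epsilon^2/L$. Put $T=\lfloor\Delta/(2\mu)\rfloor\le L\Delta/\epsilon^2$. If $T\ge1$, then Lemmas 2 and 5 give the lower bound $\Omega(MT)=\Omega(\sqrt M\,L\Delta/\epsilon^2)$ in the same way. If $T=0$, then $\sqrt M\,L\Delta/\epsilon^2=O(M)$, and Step 1 already gives this bound.

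Both instances are built from polynomials, quotients, square roots, maxima and logarithms, so they are definable in $\mathbb R_{\exp}$. Taking the larger of the two bounds proves the theorem. ∎
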